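\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\coff}{c^{\text{Alg 1}}}
\newcommand{\con}{c^{\text{Alg 2}}}

\title{A Short Competitive Analysis of Online Resource Procurement in a Hybrid Edge-Cloud System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge node of limited capacity can serve a request on a reserved cloud instance, locally, or on an on-demand instance, in increasing order of usage cost. Dinh, Liang, Quek, and Shin gave an online reservation algorithm for this system and proved that it is $\max\{6,2p/\lambda\}$-competitive, where $p$ and $\lambda$ are the on-demand and local costs in excess of the reserved usage cost. In this paper, we give a short, self-contained proof that the same algorithm, in the same model, is $4$-competitive, which implies their theorem. We charge each demand level its marginal cost. The algorithm's reservation test then becomes the break-even rule of ski rental, and the edge capacity drops out of the analysis. A separate argument lowers the ratio to $3$, the best constant for this algorithm that holds for all upfront fees and reservation periods.
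\end{abstract}

\begin{IEEEkeywords}
Edge computing, instance reservation, ski rental, competitive analysis
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{loud} providers rent out virtual machines (VMs) either slot by slot or through reservations, which trade an upfront fee for a lower usage price over a fixed period. An edge node has a third resource, namely a limited number of VMs of its own. It must decide when to reserve without knowing its future demand, and the value of a reservation depends on whether it displaces local work or on-demand work.

Dinh \emph{et al.} \cite{Dinh} formulated this problem, with one type of reservation and a local processing cost between the two cloud usage prices. They proposed an offline algorithm, OfflineRPAA, and an online algorithm, OnlineRPAA. Their main theorem \cite[Proposition 2]{Dinh} states that OnlineRPAA is $\max\{6,2p/\lambda\}$-competitive. Its proof uses six lemmas. It separates cheap from expensive time intervals and reserved from unreserved demand levels, and it further separates the reserved levels below the edge capacity from those above it.

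Most of this work comes from the way costs are assigned to levels. In \cite{Dinh}, level $l$ pays for the VM that serves the $l$th request, so its cost depends on the reservations at two different levels. We instead let level $l$ pay the amount that an $l$th reserved VM would have saved. These amounts add up to the true cost, and they are exactly what the algorithm accumulates in its reservation test.

Working in the model of \cite{Dinh} and leaving its algorithms unchanged, we make two contributions:
\begin{itemize}
\item We prove that OnlineRPAA is $4$-competitive for every edge capacity (Proposition~\ref{prop:online}). The proof consists of a cost identity, a covering argument, and the ski rental bound. It yields all three propositions of \cite{Dinh} and uses none of the lemmas there.
\item As a supplement, we prove that OnlineRPAA is $3$-competitive, and that no smaller constant holds for all upfront fees and reservation periods (Proposition~\ref{prop:three}). The short proof does not depend on this result.
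\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model and the cost identity. Sections~\ref{sec:offline} and~\ref{sec:online} treat the offline and online algorithms, completing the short proof. Section~\ref{sec:exact} contains the supplement, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The model and both algorithms are due to Dinh \emph{et al.} \cite{Dinh}, and theirs is the only earlier proof of the main theorem that we know. They also obtained ratio $4$ in the special case of zero edge capacity, by a level-by-level comparison with the offline algorithm. That argument is the closest to ours. Our accounting makes the same comparison work for every capacity.

The problem without edge capacity had been studied by Wang \emph{et al.} \cite{WangBroker}, who gave an offline $2$-approximation and a $4$-competitive online algorithm. For that problem, Wang, Li, and Liang \cite{WangReserve} attained the optimal deterministic ratio $2-\alpha$, where $\alpha$ is the reserved usage price divided by the on-demand price. These online algorithms use a sliding window of past demand and differ from OnlineRPAA.

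Our tools are known. The break-even argument for ski rental goes back to Karlin \emph{et al.} \cite{Karlin}. Covering a reservation by two aligned intervals appears in Meyerson's work on parking permits \cite{Meyerson}, and it also underlies the offline bound in \cite{Dinh}. Tu \emph{et al.} \cite{Tu} split a convex operating cost into marginal costs, one per level, to obtain ski rental subproblems in data center provisioning. Our observation is that OnlineRPAA already runs the break-even rule on such a splitting. Finally, Coester and Turoczy \cite{Coester} avoided the loss due to alignment for parking permits by assigning dual prices to time slots. The weights in Section~\ref{sec:exact} play a similar role.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{Cloud's and Edge's Resources}
Time consists of $T=K\tau$ slots, grouped into the intervals $I_k=\{(k-1)\tau+1,\dots,k\tau\}$ for $1\le k\le K$. In slot $t$, users request $d_t\in\mathbb N=\{0,1,\dots\}$ VMs.

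A reserved VM has an upfront fee $\gamma>0$ and is active for $\tau$ consecutive slots. If $r_t\in\mathbb N$ reservations start in slot $t$, with $r_t=0$ for $t\le0$, then the number of active ones is
\begin{equation}\label{eq:n}
n_t=\sum_{i=t-\tau+1}^{t}r_i .
\end{equation}
Serving a request costs $\theta$ on an active reserved VM, $\lambda'$ on one of the $w\in\mathbb N$ edge VMs, and $p'$ on an on-demand VM. As in \cite{Dinh}, we assume $0\le\theta<\lambda'<p'$, so the three resources are filled in this order. Put $\lambda=\lambda'-\theta$ and $p=p'-\theta$, so that $0<\lambda<p$.

\subsection{Problem Formulation}
Write $x^+=\max\{x,0\}$. Every request costs at least $\theta$. The $(d_t-n_t)^+$ requests that find no reserved VM cost $\lambda$ more, and the $(d_t-n_t-w)^+$ requests that also find no edge VM cost a further $p-\lambda$. Apart from the constant $\theta\sum_t d_t$, the cost of $\mathbf r\in\mathbb N^T$ is therefore
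\begin{align}
c(\mathbf r)=\sum_{t=1}^T\big[&\gamma r_t+\lambda(d_t-n_t)^+\nonumber\\
&+(p-\lambda)(d_t-n_t-w)^+\big].\label{eq:cost}
\end{align}
This is the objective of problem $\mathcal P_1$ in \cite{Dinh}.

For each level $l\ge1$, let $d_t^l=1$ if $d_t\ge l$, and $d_t^l=0$ otherwise. Define the \emph{rent} of level $l$ in slot $t$ as
\[
g_t^l=\lambda d_t^l+(p-\lambda)d_t^{l+w}.
\]
It is nonnegative, non-increasing in $l$, and zero for $l>d_t$. For $n\in\mathbb N$, we have $\sum_{l>n}d_t^l=(d_t-n)^+$ and $\sum_{l>n}d_t^{l+w}=(d_t-n-w)^+$. Hence,
\begin{equation}\label{eq:identity}
c(\mathbf r)=\sum_{t=1}^T\Big[\gamma r_t+\sum_{l>n_t}g_t^l\Big].
\end{equation}
In words, level $l$ pays its rent exactly when $n_t<l$. We denote the running and final totals of this rent in $I_k$, whether paid or not, by
\[
G_k^l(t)=\sum_{i\in I_k,\;i\le t}g_i^l,\qquad G_k^l=G_k^l(k\tau).
\]
Both are non-increasing in $l$.

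\subsection{Approximation and Competitive Ratios}
\begin{definition}
Let $c^*=\min_{\mathbf r}c(\mathbf r)$. An algorithm whose cost is at most $\zeta c^*$ on every demand sequence is called a $\zeta$-approximation if it is offline, and $\zeta$-competitive if it is online.
\end{definition}
Such a bound, with $\zeta\ge1$, remains true when $\theta\sum_t d_t$ is added to both costs. Throughout, $r_t^*$ and $n_t^*$ refer to a fixed optimal solution.

\section{Offline Resource Procurement and Allocation}\label{sec:offline}

\subsection{Algorithm Description}
Algorithm~\ref{alg:off} is OfflineRPAA. Its test is inequality (11) of \cite{Dinh}, written in our notation.

\begin{algorithm}[h]
\caption{OfflineRPAA \cite{Dinh}}\label{alg:off}
\begin{algorithmic}[1]
\For{each pair $(k,l)$ with $G_k^l\ge\gamma$}
\State reserve one VM in the first slot of $I_k$
\EndFor
\end{algorithmic}
\end{algorithm}

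By monotonicity, the levels that pass the test in $I_k$ are $1,\dots,L_k$ for some $L_k\ge0$, and $n_t=L_k$ throughout $I_k$. These levels cost $\gamma$ each, and every higher level pays its full rent $G_k^l<\gamma$. By \eqref{eq:identity}, the algorithm's cost is
\begin{equation}\label{eq:off}
\coff=\sum_{k=1}^K\sum_{l\ge1}\min\{\gamma,G_k^l\}.
\end{equation}

\subsection{Performance Guarantee}
\begin{proposition}\label{prop:offline}
Algorithm~\ref{alg:off} satisfies $\coff\le2c^*$.
\end{proposition}
\begin{proof}
Let $m_k$ count the reservations of the optimal solution that are active in at least one slot of $I_k$. Then $m_k\ge n_t^*$ for $t\in I_k$. Each reservation meets at most two intervals, so $\sum_k m_k\le2\sum_t r_t^*$. In \eqref{eq:off}, bound the minimum by $\gamma$ for $l\le m_k$ and by $G_k^l$ for $l>m_k$. This gives
\begin{align*}
\coff&\le\sum_k\Big[\gamma m_k+\sum_{t\in I_k}\sum_{l>m_k}g_t^l\Big]\\
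&\le2\gamma\sum_t r_t^*+\sum_t\sum_{l>n_t^*}g_t^l\le2c^*.\qedhere
\end{align*}
\end{proof}

\section{Online Resource Procurement and Allocation}\label{sec:online}

\subsection{Algorithm Description}
Algorithm~\ref{alg:on} is OnlineRPAA. Its test is inequality (21) of \cite{Dinh}. It starts from $\mathbf r=\mathbf 0$ and runs in each slot after $d_t$ is revealed and before the requests are served. It may commit to a reservation that starts later in the current interval, and it never withdraws one. The values $n_{t'}$ always reflect the current $\mathbf r$ through \eqref{eq:n}. We call one execution of lines 3--5 a \emph{scan} of level $l$.

\begin{algorithm}[h]
\caption{OnlineRPAA \cite{Dinh}, in slot $t\in I_k$}\label{alg:on}
\begin{algorithmic}[1]
\For{$l=1,\dots,d_t$}
\If{$G_k^l(t)\ge\gamma$}
\For{$t'=t,\dots,k\tau$}
\State \textbf{if} $n_{t'}<l$ \textbf{then} $r_{t'}\gets r_{t'}+1$
\EndFor
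\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantee}
\begin{lemma}\label{lem:scan}
A scan of level $l$ in slot $t\in I_k$ reserves at most one VM and leaves $n_{t'}\ge l$ for all $t\le t'\le k\tau$.
\end{lemma}
\begin{proof}
We use induction on $l$. When the scan begins, $n_{t'}\ge l-1$ on this range. This is trivial for $l=1$, and otherwise level $l-1$ has just been scanned, since $G_k^{l-1}(t)\ge G_k^l(t)\ge\gamma$. If some slot has $n_{t'}<l$, the VM reserved in the first such slot stays active through $k\tau$. It thus raises the count to at least $l$ in that slot and in all remaining ones.
\end{proof}

We can now prove the main proposition.

\begin{proposition}\label{prop:online}
For every edge capacity $w$ and all $0<\lambda<p$, the cost of Algorithm~\ref{alg:on} satisfies
\[
\con\le2\coff\le4c^*.
\]
In particular, Algorithm~\ref{alg:on} is $\max\{6,2p/\lambda\}$-competitive.
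\end{proposition}
\begin{proof}
Charge each pair $(k,l)$ the fees incurred by the scans of level $l$ in $I_k$, together with the rent that it pays,
\[
e_k^l=\sum_{t\in I_k:\;n_t<l}g_t^l .
\]
By \eqref{eq:identity}, the charges add up to $\con$.

If $G_k^l<\gamma$, level $l$ is never scanned in $I_k$, and the charge is at most $G_k^l$.

Otherwise, let $t$ be the first slot of $I_k$ with $G_k^l(t)\ge\gamma$. Then $g_t^l>0$, so $l\le d_t$ and level $l$ is scanned in slot $t$. By Lemma~\ref{lem:scan}, this scan costs at most $\gamma$, and at least $l$ reserved VMs are active from $t$ to the end of $I_k$. Hence the pair incurs no further fee and pays rent only before slot $t$. Thus $e_k^l\le G_k^l(t-1)<\gamma$, and the charge is less than $2\gamma$.

Every charge is therefore at most $2\min\{\gamma,G_k^l\}$. Summing and applying \eqref{eq:off} and Proposition~\ref{prop:offline} completes the proof.
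\end{proof}

\begin{remark}
In \cite{Dinh}, the surcharge $p-\lambda$ on request $l+w$ is assigned to level $l+w$. A level at which neither algorithm reserves can then pay $p$ online but $\lambda$ offline, which is the origin of the factor $p/\lambda$. Identity \eqref{eq:identity} assigns the surcharge to level $l$, whose reservation removes it.
\end{remark}

\section{The Exact Worst-Case Ratio}\label{sec:exact}
The proof of the main theorem of \cite{Dinh} is complete. This section shows how much further the constant can be lowered.

\subsection{Rent Paid Before Reservations}
If $G_k^l\ge\gamma$, we say that $(k,l)$ \emph{fires} in the first slot $t\in I_k$ with $G_k^l(t)\ge\gamma$. We have seen that such a pair has $e_k^l<\gamma$ and reserves at most one VM, which starts between its firing slot and $k\tau$. In fact, it reserves exactly one, because $L_k$ pairs fire in $I_k$ and Lemma~\ref{lem:scan} gives $\sum_{t\in I_k}r_t=n_{k\tau}\ge L_k$.

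Let $E(s)$ be the sum of $e_k^l$ over all pairs that fire in or before slot $s$. A pair is charged $\gamma+e_k^l$ if it fires, and at most $G_k^l$ otherwise. Hence, by \eqref{eq:off},
\begin{equation}\label{eq:excess}
\con\le\coff+E(T).
\end{equation}
We compare $E(s)$ with the cost of the optimal solution up to slot $s$,
\[
C(s)=\sum_{t=1}^{s}\Big[\gamma r_t^*+\sum_{l>n_t^*}g_t^l\Big].
\]
Both $E(s)$ and $C(s)$ are zero for $s\le0$.

\begin{lemma}\label{lem:excess}
For every $s\le T$, we have $E(s)\le C(s)$.
\end{lemma}
\begin{proof}
We use strong induction on $s$. Let $s\in I_k$, $\sigma=(k-1)\tau$, and $J=\{\sigma+1,\dots,s\}$. The pairs that fire in $J$ are $(k,1),\dots,(k,b)$ for some $b\ge0$. If $b=0$, then $E(s)=E(\sigma)\le C(\sigma)\le C(s)$. Assume $b\ge1$, and for $t\in J$ define
\[
y_t=\min\{\gamma,G_k^b(t)\}-\min\{\gamma,G_k^b(t-1)\}.
\]
Then $0\le y_t\le g_t^b$ and $\sum_{t\in J}y_t=\gamma$.

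For $t\in J$, let $o_t$ count the pairs that fire in slots $t-\tau+1,\dots,\sigma$. Their VMs start in the same range and so are active in slot $t$. Thus $n_t\ge o_t$.

Fix $l\le b$. Since $o_t$ is non-increasing, the slots of $J$ with $o_t<l$ are $a+1,\dots,s$ for some $\sigma\le a\le s$. The pair $(k,l)$ pays rent only after slot $a$ and before it fires. Therefore,
\[
e_k^l\le\big(\gamma-G_k^l(a)\big)^+\le\big(\gamma-G_k^b(a)\big)^+=\sum_{t\in J:\;o_t<l}y_t .
\]
Summing over $l\le b$ gives
\begin{equation}\label{eq:step}
E(s)\le E(\sigma)+\sum_{t\in J}y_t(b-o_t)^+.
\end{equation}

Next, put $A=C(\sigma)+\gamma\sum_{i\in J}r_i^*$. We claim that for every $t\in J$,
\begin{equation}\label{eq:point}
E(\sigma)+\gamma(b-o_t)^+\le A+\gamma(b-n_t^*)^+.
\end{equation}
If $o_t\ge b$, this follows from $E(\sigma)\le C(\sigma)\le A$. If $o_t<b$, it follows by adding $\gamma b$ to
\[
E(\sigma)-\gamma o_t\le E(t-\tau)\le C(t-\tau)\le A-\gamma n_t^*.
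\]
Here the first inequality holds because each of the $o_t$ pairs pays less than $\gamma$ in rent. The second is the induction hypothesis. For the third, note that $t-\tau\le\sigma$, so $A$ contains all of $C(t-\tau)$ and also the fees of the $n_t^*$ optimal reservations starting in slots $t-\tau+1,\dots,t$.

Finally, average \eqref{eq:point} with the weights $y_t/\gamma$ and apply \eqref{eq:step}. Since $y_t\le g_t^b\le g_t^l$ for $l\le b$, we obtain
\begin{align*}
E(s)&\le A+\sum_{t\in J}y_t(b-n_t^*)^+\\
&\le A+\sum_{t\in J}\sum_{l>n_t^*}g_t^l=C(s).\qedhere
\end{align*}
\end{proof}

\subsection{Matching Upper and Lower Bounds}
\begin{proposition}\label{prop:three}
For every $w$ and all $0<\lambda<p$, Algorithm~\ref{alg:on} is $3$-competitive. For the objective \eqref{eq:cost}, no smaller constant holds for all $\gamma$ and $\tau$.
\end{proposition}
\begin{proof}
By \eqref{eq:excess}, Lemma~\ref{lem:excess}, and Proposition~\ref{prop:offline},
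\[
\con\le\coff+c^*\le3c^*.
\]

For the lower bound, let $\rho=\lambda$ if $w\ge1$, and $\rho=p$ if $w=0$. Given an integer $m\ge1$, take $\gamma=m\rho$, $\tau=2m$, and $T=4m$. Let $d_t=1$ for $m<t\le3m$, and $d_t=0$ otherwise, so that $g_t^1=\rho d_t$. One reservation in slot $m+1$ serves every request, so $c^*\le\gamma$.

Algorithm~\ref{alg:on} pays $(m-1)\rho$ in rent and then reserves a VM in slot $2m$, which is active through slot $4m-1$. The pair $(2,1)$ fires in slot $3m$, and its scan reserves a second VM starting in slot $4m$. Hence $\con=3\gamma-\rho\ge(3-1/m)c^*$. Since $c^*>0$ and $m$ is arbitrary, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have revisited the procurement algorithms of Dinh \emph{et al.} in their hybrid edge-cloud model. When each demand level is charged its marginal cost, the offline algorithm pays the smaller of the fee and the rent for each level and interval, and the online algorithm pays at most twice as much. Aligning reservations with intervals loses at most another factor of two. This proves their main theorem with the ratio $4$ in place of $\max\{6,2p/\lambda\}$. A finer bound on the rent paid before reservations shows that the algorithm's worst-case ratio, taken over all fees and reservation periods, is exactly $3$.

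\end{document}
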